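# Distribution-Free Robust Decisions from Projections at the Linear-Bandit Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust decisions can be learned from scalar projections of a latent vector without a model for its distribution. We consider a convex decision set in $\mathbb R^M$, one linear response per experiment, and any convex law-invariant risk that is $\kappa$-Lipschitz in $L^2$. Examples include CVaR, $\chi^2$ ambiguity sets, and the mean-plus-standard-deviation criterion. For bounded or sub-Gaussian responses, $\widetilde O(\kappa^2M^2/\varepsilon^2)$ adaptive observations give an $\varepsilon$-optimal decision and a certificate for its risk. On the simplex, $\widetilde O(\kappa^2M/\varepsilon^2)$ suffice. Both budgets are optimal up to logarithms. The proof rests on an identity that estimates the derivative of a kinked loss from one response, with negligible bias and polylogarithmic variance. Adaptivity and convexity are both necessary: without either one, the budget can be exponential in $M$.

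## 1 Introduction

An experiment reveals $q^\top\xi$ for a chosen query $q$ and a fresh hidden vector $\xi$. The goal is a decision $x$ whose response $x^\top\xi$ has small risk. Ahadi and Paynabar (2026) certify such decisions for Gaussian $\xi$, replicated queries, and a mean-plus-standard-deviation criterion. Their guarantees exclude mixtures and heavy tails. They give no matching bounds and leave open whether adaptive sampling helps.

The Gaussian assumption reduces every response law to two moments. Without it, the projection laws form an infinite-dimensional family, and a tail criterion depends on more than any fixed list of moments. One can instead treat the risk as an unknown convex function with noisy values. That general problem is provably harder than risk-neutral linear optimization (Rajaraman and Han, 2026).

We show that projections avoid this extra cost. When queries and decisions range over the same convex set, every regular convex risk can be minimized at the minimax rate of the risk-neutral problem, up to its squared Lipschitz constant and logarithms. For example, a portfolio of $M$ bounded assets with arbitrary dependence can be optimized for CVaR at level $\alpha$ from $\widetilde O(M/(\alpha\varepsilon^2))$ observations of total portfolio loss. Selecting the best single asset has the same order.

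The reason is that the learner sees a response before any loss is applied to it. A suitable function of that response replaces a finite difference. We build a certificate on this estimator and prove matching lower bounds. We also show that fixed designs can need $e^{\Omega(M)}$ observations where the adaptive procedure needs $\widetilde O(M^3)$.

## 2 Related work

Ahadi and Paynabar (2026) derive their criterion from the ambiguity set of Delage and Ye (2010). Weltz et al. (2023) design experiments for the same observation law, and Du et al. (2021) study mean-covariance objectives with full-bandit feedback. In these works the objective depends on at most two moments. Maiti et al. (2026) prove a polynomial advantage of adaptivity in risk-neutral linear bandits.

The closest distribution-free work is by Cardoso and Xu (2018), who minimize the CVaR of a general convex loss from bandit feedback. Their errors after $n$ observations are $O(M/(\alpha n^{1/4}))$ and $\widetilde O(M^{16}/(\alpha^2\sqrt n))$. Applying the method of Fokkema et al. (2024) to the formula of Rockafellar and Uryasev (2000) gives the budget $\widetilde O(M^3/(\alpha^2\varepsilon^2))$. A recent preprint (arXiv:2612.49284) lowers the dimension exponent for general convex objectives below three. No general method reaches exponent two, because Rajaraman and Han (2026) prove the lower bound $\Omega(\min\{M^{5/2}/\varepsilon^2,M^2/\varepsilon^4\})$.

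The one-point estimator of Flaxman et al. (2005) has variance that grows polynomially as its bias shrinks. Two-point estimators avoid this by evaluating the same sample twice (Duchi et al., 2015), which our model forbids. Polynomial kernels reduce bias for smooth objectives (Polyak and Tsybakov, 1990; Bach and Perchet, 2016). We apply such a kernel to the ratio of the step size to the response, and need no smoothness. The resulting identity resembles the Hilbert-transform formulas of divergent-beam tomography (Hamaker et al., 1980).

The remaining tools are borrowed. Exponential weights with an optimal design follows Bubeck et al. (2012). The forecaster follows calibration and defensive forecasting (Foster and Vohra, 1998; Vovk et al., 2005), and the decomposition by tail levels follows Kusuoka (2001). Our exponential lower bounds use hidden directions (Diakonikolas et al., 2017) and moment matching for the absolute value (Cai and Low, 2011).

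## 3 Model and objective

Let $\mathcal X\subset\mathbb R^M$ be nonempty, compact and convex. We identify an action with its feature vector. In each experiment the learner chooses $q\in\mathcal X$ and observes one copy of $Y_q=q^\top\xi$. The latent vectors are independent draws from an unknown law with finite second moments.

The risk $\rho(Y)$ is a known function of the law of $Y$. We call it **$\kappa$-regular** if, on every probability space, $Y\mapsto\rho(Y)$ is convex and
$$|\rho(Y)-\rho(Y')|\le\kappa\|Y-Y'\|_2 .$$
The following risks are regular:

- the criterion $\mathbb EY+c_0\,\mathrm{sd}(Y)$ with $c_0\ge0$, where $\kappa^2=1+c_0^2$;
- $\mathrm{CVaR}_\alpha$, the mean of the upper $\alpha$-tail, where $\kappa^2=1/\alpha$;
- the worst-case mean over a $\chi^2$ ball of radius $r_0$, where $\kappa^2=1+r_0$;
- spectral risks with a square-integrable spectrum, and expected convex Lipschitz losses.

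Put $R(x)=\rho(Y_x)$ and $R^\star=\min_{\mathcal X}R$. A decision is $\varepsilon$-optimal if $R(x)\le R^\star+\varepsilon$. An **$\varepsilon$-certificate** is a decision $\widehat x$ and a number $V$ with
$$V-\varepsilon/2\le R^\star\le R(\widehat x)\le V+\varepsilon/2. \tag{1}$$

We write $Pf=\int f\,dP$. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 4 Derivatives from queried projections

### 4.1 One threshold

Fix $x,q\in\mathcal X$ and a threshold $\theta$. Put $u=Y_x-\theta$ and $z=Y_q-Y_x$. Querying the feasible blend $(1-s)x+sq$ reveals $w=u+sz$. We want to estimate $z\mathbf 1\{u>0\}$, the derivative of $(u+sz)_+$ at $s=0$, although neither $u$ nor $z$ is observed.

Suppose $u>0$ and $|z|\le2$, and consider the observable ratio $a=s/w$. For any bounded $p$, changing variables from $s$ to $a$ gives
$$\int_{\{s>0:\ w\ge5s\}}p\Big(\frac sw\Big)\frac{ds}{w}=\int_0^{1/5}\frac{p(a)}{1-az}\,da. \tag{2}$$
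The right side does not involve the unknown distance $u$ to the threshold. It is a power series in $z$ whose coefficients are the moments of $p$, so we can choose $p$ to isolate the linear term.

Let $\Pi_j(a)=P_j^{(1,0)}(1-2a)$ be the shifted Jacobi polynomials. For an integer $L\ge2$, define
$$k(a)=\mathbf 1\{0\le a\le1\}\sum_{j=0}^{L-1}2(j+1)^2\Pi_j(a),\qquad p(a)=50\,[k(5a)-2k(10a)],$$
$$\psi(s,w)=L\,\frac sw\,p\Big(\frac sw\Big)\ \text{ if } w\ge5s,\qquad \psi(s,w)=0\ \text{ otherwise}.$$
Throughout, the step $s$ is random with density $1/(Ls)$ on $[e^{-L},1]$.

**Proposition 1 (One-projection derivative).** *We have $|\psi|\le CL^5$ everywhere. Let $|z|\le2$. If $u\le0$, then $\psi(s,u+sz)=0$. If $0<u\le3$, then*
$$\mathbb E\,\psi(s,u+sz)^2\le CL^5,\qquad |\mathbb E\,\psi(s,u+sz)-z|\le CL^4\big(e^{-L/2}+\mathbf 1\{u<e^{-L/2}\}\big).$$

*Proof.* See Appendix A.1.

The bias is exponentially small in $L$, while the variance is polynomial in $L$. The estimator also vanishes on the inactive side of the threshold. This second property gives the correct dependence on the tail level.

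### 4.2 Monotone weights

In this subsection and Section 5, we normalize $\kappa=1$. Fix $\lambda\le1/100$ with $1/\lambda$ an even integer, and put $L=\lceil12\log(M/\lambda)\rceil$. Assume
$$\beta:=\sup_{q\in\mathcal X}\mathbb E\big[Y_q^2\mathbf 1\{|Y_q|>1\}\big]\le\frac{\lambda^2}{ML^5}. \tag{3}$$

Let $y_i=-1+i\lambda$, $I=2/\lambda$, and $G=\{y_0,\dots,y_I\}$. Draw $D$ uniformly from $(0,\lambda)$ and set $\theta_i=y_i-D$. To round a response, clip it to $[-1,1]$ and return $y_i$ if the clipped value lies in $[\theta_i,\theta_{i+1})$. The rounded response $\widehat Y_x$ satisfies
$$\|\widehat Y_x-Y_x\|_2\le\lambda+\sqrt\beta\le2\lambda .$$

Let $g:G\to[-1/\lambda,1/\lambda]$ be nondecreasing. Extend its positive and negative parts $g_\pm$ by zero outside $G$, and put
$$c_i^+=g_+(y_i)-g_+(y_{i-1}),\qquad c_i^-=g_-(y_{i-1})-g_-(y_i).$$
From the single response $W=Y_{(1-s)x+sq}$, compute
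$$Z=\sum_{i=0}^{I}c_i^+\,\psi(s,W-\theta_i)+\sum_{i=1}^{I+1}c_i^-\,\psi(s,\theta_i-W). \tag{4}$$

**Proposition 2 (Weighted derivative).** *For all $x,q\in\mathcal X$, we have $|Z|\le CL^5/\lambda$ and*
$$\big|\mathbb EZ-\mathbb E[g(\widehat Y_x)(Y_q-Y_x)]\big|\le C\lambda/M,\qquad \mathbb EZ^2\le CL^5\big(1+\mathbb E\,g(\widehat Y_x)^2\big).$$

*Proof.* See Appendix A.2.

## 5 A forecast-based decision certificate

The weights needed in (4) are subgradients of the risk.

**Proposition 3 (Monotone subgradients).** *Let $\rho$ be $1$-regular and let $P$ have finite support. There is a nondecreasing function $g_P$ on that support with $Pg_P^2\le1$ such that*
$$\rho(Y')\ge\rho(P)+\mathbb E[g_P(Y)(Y'-Y)]$$
*whenever $Y\sim P$ and $Y'\in L^2$ are defined on the same space.*

*Proof.* See Appendix A.3.

The subgradient depends on the response law at the current decision. Estimating that law in every round would be too expensive. We instead forecast it, and require the forecasts to pass a finite list of tests on average.

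**Proposition 4 (Tested forecasts).** *Let $f_1,\dots,f_J$ map pairs $(F,y)$ to $[-1,1]$, where $F$ is a law on $G$ and $y\in G$. Fix a horizon $T$ and $\delta'\in(0,1)$. There is a randomized rule that chooses forecasts $F_t$ from past outcomes and has the following property. Suppose that, given the past, the outcome in round $t$ has law $Q_t$ and is independent of $F_t$. Then, with probability at least $1-\delta'$, every $j$ satisfies*
$$\sum_{t=1}^T(Q_t-F_t)f_j(F_t,\cdot)\le\sum_{t=1}^T(Q_t+F_t)f_j(F_t,\cdot)^2+2\log\frac{4J}{\delta'}.$$

*Proof.* See Appendix A.4.

**Tests.** Given a forecast $F$, let $P$ put mass $\lambda^2$ on each of $\pm1$ and distribute the remaining mass according to $F$. Extend $g=g_P$ monotonically to $G$. The endpoint masses and $Pg^2\le1$ imply $|g|\le1/\lambda$. Let
$$\tau(\alpha)=\min\{y\in G:P((y,\infty))\le\alpha\}$$
be the decreasing quantile function of $P$.

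Put $N=\lambda^{-2}$ and $L_0=\log(1/\lambda)$. For each level $\alpha\in\{1/N,\dots,(N-1)/N\}$, define
$$\bar\alpha=\min\{\alpha,1-\alpha\},\qquad \lambda_\alpha=\frac{\lambda}{L_0\sqrt{\bar\alpha}},\qquad \phi_\alpha(y)=\big(g(y)-g(\tau(\alpha))\big)_+-\big(-g(\tau(\alpha))\big)_+ .$$
Let $h_\alpha(y)=(y-\tau(\alpha))_+$ if $\alpha\le1/2$, and $h_\alpha(y)=(\tau(\alpha)-y)_+$ otherwise. The tests are:

1. $\lambda^2g^2/2$;
2. $\lambda\phi$, where $\phi$ is any of $\pm y$, $\pm g$, $-yg$, or $\phi_\alpha$;
3. $\lambda_\alpha h_\alpha$.

There are $O(\lambda^{-2})$ tests. All take values in $[-1,1]$, because $|\phi_\alpha|\le|g|$ and $\lambda_\alpha\le1/4$.

**Design.** Apply the theorem of Kiefer and Wolfowitz (1960) to the vectors $\tilde x=(1,x)$. It gives a finitely supported law $\pi$ on $\mathcal X$ such that $A=\mathbb E_\pi\tilde q\tilde q^\top$ has all $\tilde x$ in its range and $\tilde x^\top A^+\tilde x\le M+1$. Thus $\Phi(x,q)=\tilde x^\top A^+\tilde q$ satisfies, for every affine $f$,
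$$|\Phi|\le2M,\qquad \mathbb E_\pi\Phi(x,q)^2\le2M,\qquad \mathbb E_\pi[\Phi(x,q)f(q)]=f(x). \tag{5}$$

**Procedure.** Let $K\le\infty$ be the number of extreme points of $\mathcal X$, and let $H_0=\min\{\log K,ML_0\}$. If the first term attains the minimum, let $\mu_1$ be uniform on the extreme points. Otherwise let it be uniform on $\mathcal X$ within its affine hull. For a sufficiently large universal constant $C_1$, set
$$\eta=\frac{\lambda}{C_1ML^5},\qquad T=\Big\lceil\frac{H_0+2\log(4/\delta)}{\eta\lambda}\Big\rceil .$$
Round $t\le T$ uses two observations.

1. Set $x_t=\int x\,d\mu_t$. Draw the forecast $F_t$ and form $P_t$, $g_t$ and $\tau_t$.
2. Query $x_t$, round the response with a fresh $D$, and give the result to the forecaster.
3. Draw $q_t\sim\pi$ and fresh $s,D$. Query $(1-s)x_t+sq_t$ and compute $Z_t$ from (4) with $g=g_t$.
4. Set $\mu_{t+1}(dx)\propto\exp(-\eta\,\Phi(x,q_t)Z_t)\,\mu_t(dx)$.

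The output is $\widehat x=T^{-1}\sum_tx_t$ and $V=T^{-1}\sum_t\rho(P_t)$. No step requires replicated queries.

## 6 Guarantees

**Theorem 1 (Distribution-free certification).** *Let $\rho$ be $\kappa$-regular and $\delta\in(0,1/2]$. Fix a known scale $B$ and an accuracy $\varepsilon$ with $r=\kappa B/\varepsilon\ge2$. Put*
$$\Lambda=\log(2Mr),\qquad H=\min\{\log K,\ M\log r\}.$$
*Suppose that $|Y_q|\le B$ almost surely for every $q\in\mathcal X$, or more generally that*
$$\sup_{q\in\mathcal X}\mathbb E\big[(Y_q/B)^2\mathbf 1\{|Y_q|>B\}\big]\le\frac{c}{Mr^2\Lambda^5}. \tag{6}$$
*Then the procedure, after rescaling, returns an $\varepsilon$-certificate with probability at least $1-\delta$ from at most*
$$C\,\frac{\kappa^2B^2}{\varepsilon^2}\,M\Big(H+\log\frac1\delta\Big)\Lambda^5$$
*observations.*

*Proof.* See Appendix A.5.

**Remark 1 (Unbounded responses).** Suppose $\mathbb E\exp(Y_q^2/\sigma^2)\le2$ on $\mathcal X$, and put $r_\sigma=\kappa\sigma/\varepsilon\ge2$. Then (6) holds with $B=C\sigma\sqrt{\log(2Mr_\sigma)}$, so only the logarithms change. This includes Gaussian models with singular covariance. If only $\mathbb E|Y_q|^p\le\sigma^p$ for some $p>2$, the left side of (6) is at most $(\sigma/B)^p$. Taking $B=\sigma\cdot\widetilde O((Mr_\sigma^2)^{1/(p-2)})$ then gives a polynomial budget, with constants depending on $p$.

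The next result matches Theorem 1 up to logarithms. Let $S_m$ be the probability simplex in $\mathbb R^m$.

**Theorem 2 (Matching lower bounds).** *Let $\rho=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1]$, so that $\kappa^2=1/\alpha$. Let $\mathcal X=\{1\}\times S_m^b$ with $m\ge2$, $b\ge1$ and $M=1+mb$. Let $\varepsilon\le1/384$ and $\delta\le1/16$. Suppose a rule with budget $n$ returns an $\varepsilon$-optimal decision with probability at least $1-\delta$ whenever all responses lie in $[0,1]$. Then*
$$n\ge c\,\kappa^2Mb/\varepsilon^2.$$
*If $b=1$, then also $n\ge c\,\kappa^2M\log(1/\delta)/\varepsilon^2$.*

*Proof.* See Appendix A.6.

Here $\log K=b\log m$. The cube ($m=2$) therefore has minimax budget $\widetilde\Theta(\kappa^2M^2/\varepsilon^2)$ at fixed confidence. The simplex ($b=1$) has budget $\widetilde\Theta(\kappa^2M\log(1/\delta)/\varepsilon^2)$.

For the last result, a rule may return the unresolved symbol $\bot$.

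**Theorem 3 (Necessary abstention without adaptivity or convexity).** *There are universal constants $\sigma,c,M_0$ with the following property. Let $\rho=\mathrm{CVaR}_{1/2}$, $M\ge M_0$ and $\varepsilon\le c$. Let $\mathcal G$ contain the laws with $\mathbb E\exp(Y_q^2/\sigma^2)\le2$ for all unit $q$. Consider a rule that makes at most $n\ge1$ queries in the unit ball. Suppose that, under each law in $\mathcal G$, it returns a decision that is not $\varepsilon$-optimal with probability at most $\delta$.*

*(a) If $\mathcal X$ is the unit ball and the queries are chosen before any response is seen, some law in $\mathcal G$ has*
$$\Pr(\widehat x=\bot)\ge1-2\delta-n\exp(-c\min\{M,\varepsilon^{-2}\}).$$

*(b) There is a finite decision set of unit vectors for which, even with adaptive queries, some law in $\mathcal G$ has*
$$\Pr(\widehat x=\bot)\ge1-\delta-n\exp(-c\min\{M,\varepsilon^{-1}\}).$$

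*Proof.* See Appendix A.7.

At $\varepsilon=M^{-1/2}$, part (a) requires $e^{\Omega(M)}$ observations from a fixed design. By Remark 1, the adaptive procedure solves the same problem with $\widetilde O(M^3)$.

## 7 Discussion and limitations

For convex decision sets, a Gaussian model is unnecessary for certification at the minimax rate. What the learner needs is the ability to move its queries with its current decision. Theorem 3 shows that fixed queries cannot replace this ability, and that the result fails for general finite decision sets.

The queries must range over the decision set, so Theorem 1 does not address the restricted query sets of Ahadi and Paynabar (2026). The scale $B$ must be known. We do not know whether the logarithms are necessary, and we do not claim that the bound under finitely many moments is sharp. The guarantee concerns the final decision and not losses incurred while experimenting. For general convex bodies the procedure uses exact barycenters of log-concave laws, whose numerical approximation we have not analyzed. We report no experiments.

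## A Proofs of Main Statements

### A.1 Proof of Proposition 1

We use two standard facts about Jacobi polynomials (Szegő, 1975, equation (4.3.3) and Theorem 7.32.1):
$$\int_0^1a\,\Pi_i\Pi_j\,da=\frac{\mathbf 1\{i=j\}}{2(j+1)},\qquad |\Pi_j|\le\Pi_j(0)=j+1\ \text{ on }[0,1].$$
The first shows that $\int_0^1a\,k(a)f(a)\,da=f(0)$ for every polynomial $f$ of degree below $L$. Hence
$$\int_0^1k(a)a^m\,da=\mathbf 1\{m=1\}\quad(1\le m\le L),\qquad \int_0^1a\,k^2\,da=k(0)=\sum_{j=1}^L2j^3\le2L^4 .$$
The second gives $|k|\le k(0)$. Rescaling shows that
$$\int_0^{1/5}p(a)a^m\,da=50\cdot5^{-m-1}(1-2^{-m})\int_0^1k(a)a^m\,da=\mathbf 1\{m=1\}\qquad(0\le m\le L).$$
Also $|p|\le CL^4$ and $\int_0^{1/5}a\,p^2\,da\le CL^4$. In particular, $|\psi|\le CL^5$.

If $u\le0$, then $w=u+sz\le2s<5s$, so $\psi=0$.

Let $0<u\le3$. The condition $w\ge5s$ is equivalent to $s\le u/(5-z)$, and this upper limit is at most one. On this range, $a=s/w$ increases from $0$ to $1/5$, and
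$$s=\frac{au}{1-az},\qquad w=\frac{u}{1-az},\qquad \frac{ds}{w}=\frac{da}{1-az}.$$
This proves (2). Let $a_0$ be the value of $a$ at $s=\min\{e^{-L},u/(5-z)\}$. Since $|az|\le2/5$, we have $a_0\le\frac75e^{-L}/u$. The same substitution gives
$$\mathbb E\psi=\int_{a_0}^{1/5}\frac{p(a)}{1-az}\,da,\qquad \mathbb E\psi^2=L\int_{a_0}^{1/5}\frac{a\,p(a)^2}{1-az}\,da\le CL^5 .$$
Expanding $(1-az)^{-1}$ through degree $L$ yields
$$\Big|\int_0^{1/5}\frac{p(a)}{1-az}\,da-z\Big|\le CL^4(2/5)^L\le CL^4e^{-L/2}.$$
The omitted interval $[0,a_0]$ contributes at most $CL^4\min\{1,e^{-L}/u\}$. These two bounds prove the bias estimate. ∎

### A.2 Proof of Proposition 2

The coefficients in (4) are nonnegative and sum to at most $2/\lambda$. This bounds $|Z|$.

Write $y=Y_x$, $z=Y_q-Y_x$, and $E=\{|Y_x|\le1,\ |Y_q|\le1\}$. On $E$ we have $|z|\le2$ and $|y-\theta_i|\le3$. Almost surely, $y$ equals no threshold. Apply Proposition 1 to $(y-\theta_i,z)$ in the first sum and to $(\theta_i-y,-z)$ in the second. Only terms with $\theta_i<y$ survive in the first sum, and only terms with $\theta_i>y$ survive in the second. Their coefficients telescope:
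$$\sum_{\theta_i<y}c_i^+=g_+(\widehat Y_x),\qquad \sum_{\theta_i>y}c_i^-=g_-(\widehat Y_x).$$
Minkowski's inequality gives $\mathbb E[Z^2\mid\xi,D]\le CL^5g(\widehat Y_x)^2$ on $E$.

For each $i$ and fixed $\xi$, we have $\Pr_D(|y-\theta_i|<e^{-L/2})\le2e^{-L/2}/\lambda$. Therefore, on $E$,
$$\big|\mathbb E[Z-g(\widehat Y_x)z\mid\xi]\big|\le\frac{CL^4e^{-L/2}}{\lambda^2}\le\frac{Ce^{-L/4}}{\lambda^2}\le\frac{C\lambda}{M}.$$

Finally, $\Pr(E^c)\le2\beta$ and $\mathbb E[|z|\mathbf 1_{E^c}]\le4\beta$. By (3), the event $E^c$ contributes at most $C\beta L^5/\lambda\le C\lambda/M$ to the bias. It contributes at most $C\beta L^{10}/\lambda^2\le CL^5$ to the second moment. ∎

### A.3 Proof of Proposition 3

Work on $\operatorname{supp}(P)\times[0,1)$ with the product of $P$ and Lebesgue measure. Let $Y$ be the first coordinate. Since $\rho$ is convex and $1$-Lipschitz on $L^2$, its subdifferential at $Y$ is a nonempty closed convex subset of the unit ball.

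Rotations of the second coordinate modulo one preserve $Y$ and $\rho$. They therefore fix the unique subgradient of least norm. This subgradient must have the form $g_P(Y)$. Every joint law of $(Y,Y')$ with first marginal $P$ can be realized on this space through conditional quantiles, which proves the inequality.

For support points $y<y'$, obtain $Y'$ by exchanging these two values on sets of equal probability $a>0$. Law invariance gives
$$0\ge\mathbb E[g_P(Y)(Y'-Y)]=a\,(g_P(y)-g_P(y'))(y'-y).$$
Thus $g_P$ is nondecreasing. ∎

### A.4 Proof of Proposition 4

We use $e^v\le1+v+v^2$ for $|v|\le1$. Define
$$e_j(F,y)=\exp\big(f_j(F,y)-Ff_j(F,\cdot)-Ff_j(F,\cdot)^2\big).$$
Then $0<e_j\le e^2$ and $Fe_j(F,\cdot)\le1$. Denote the outcomes by $O_t$, and put
$$S_t=\frac1J\sum_{j}\prod_{i\le t}e_j(F_i,O_i),\qquad S_0=1.$$
We have $S_t/S_{t-1}=\bar e_t(F_t,O_t)$, where $\bar e_t$ is a convex combination of the $e_j$ determined by the past.

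To choose $F_t$, run the usual exponential-weights algorithm on $G$ for $n'$ auxiliary steps. When its current law is $F^{(i)}$, give it the gain vector $\bar e_t(F^{(i)},\cdot)$. Its own gain in each step is at most one. Its regret bound therefore gives, for every $y\in G$,
$$\frac1{n'}\sum_{i\le n'}\bar e_t(F^{(i)},y)\le1+C\sqrt{\frac{\log|G|}{n'}}.$$
Choose $n'$ so that the right side is at most $1+1/T$, and draw $F_t$ uniformly from these laws. Only finitely many forecasts can occur during a run, so no measurability issue arises.

Conditional independence now gives $\mathbb ES_T\le(1+1/T)^T\le e$. Write $f_{jt}=f_j(F_t,\cdot)$. By Markov's inequality, with probability at least $1-\delta'/2$, every $j$ satisfies
$$\sum_t\big(f_{jt}(O_t)-F_tf_{jt}-F_tf_{jt}^2\big)\le\log(2eJ/\delta').$$
The products of the factors $\exp(-f_{jt}(O_t)+Q_tf_{jt}-Q_tf_{jt}^2)$ also form supermartingales. Hence, with probability at least $1-\delta'/2$, every $j$ satisfies
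$$\sum_t\big(Q_tf_{jt}-f_{jt}(O_t)-Q_tf_{jt}^2\big)\le\log(2J/\delta').$$
Adding the two inequalities proves the claim. ∎

### A.5 Proof of Theorem 1

Replace $\xi$ by $\xi/B$ and $\rho(Y)$ by $\rho(BY)/(\kappa B)$. The risk is now $1$-regular and the required accuracy is $1/r$. Take $1/\lambda$ to be an even integer in $[C_0r,2C_0r]$, where $C_0\ge50$ is fixed at the end. For a sufficiently small $c$, condition (6) implies (3). The constants in Steps 1–5 do not depend on $C_0$.

Write $\langle a_t\rangle=T^{-1}\sum_ta_t$, and let $Q_t$ be the law of $\widehat Y_{x_t}$ with $x_t$ held fixed.

**Step 1: consequences of the tests.** Apply Proposition 4 with $\delta'=\delta/2$, and work on its event. The choice of $T$ gives
$$\epsilon_T:=\frac{2\log(8J/\delta)}{T}\le\frac{C\lambda^2}{L_0^2}.$$
Note that $F_t\le2P_t$ as measures, so $F_tg_t^2\le2$.

The first test satisfies $f^2\le f/2$. Hence $\langle Q_tf\rangle\le3\langle F_tf\rangle+2\epsilon_T$, which gives
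$$\langle Q_tg_t^2\rangle\le C. \tag{7}$$

A function $\phi_t$ in the second group satisfies $|\phi_t|\le\max\{1,|g_t|\}\le1/\lambda$. Its test and (7) give
$$\langle(Q_t-F_t)\phi_t\rangle\le\lambda\langle(Q_t+F_t)\phi_t^2\rangle+\epsilon_T/\lambda\le C\lambda .$$
Since $|(F_t-P_t)\phi_t|\le4\lambda$, we obtain
$$\langle(Q_t-P_t)\phi_t\rangle\le C\lambda. \tag{8}$$

In the third group, $0\le h_{\alpha,t}\le2$ and $P_t(h_{\alpha,t}>0)\le\bar\alpha$. Thus $F_th_{\alpha,t}\le4\bar\alpha$. The test satisfies $f^2\le2\lambda_\alpha f$, so
$$(1-2\lambda_\alpha)\langle(Q_t-F_t)h_{\alpha,t}\rangle\le16\lambda_\alpha\bar\alpha+\epsilon_T/\lambda_\alpha .$$
Also $(F_t-P_t)h_{\alpha,t}\le8\lambda^2\bar\alpha$. Using $\lambda_\alpha\le1/4$ and $\lambda L_0\le1$, we conclude that
$$\langle(Q_t-P_t)h_{\alpha,t}\rangle\le C\lambda\sqrt{\bar\alpha}/L_0. \tag{9}$$

**Step 2: the linearized comparison.** Let $x^\star$ minimize $R$. There is a law $\mu^\circ$ with $\mathrm{KL}(\mu^\circ\|\mu_1)\le H_0$ whose mean $x^\circ$ satisfies $R(x^\circ)\le R^\star+3\lambda$. If $\mu_1$ is uniform on extreme points, use any representation of $x^\star$ by those points. Otherwise use the uniform law on $(1-\lambda)x^\star+\lambda\mathcal X$, and note that $\|Y_q\|_2\le3/2$ on $\mathcal X$.

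Holding $x_t$ and $g_t$ fixed, define
$$d_t(x)=\mathbb E[g_t(\widehat Y_{x_t})(Y_x-Y_{x_t})],\qquad \widehat d_t(x)=\Phi(x,q_t)Z_t .$$
Both functions are affine, and $d_t(x_t)=0$. Let $\mathbb E_t$ condition on the past and on $F_t$. Proposition 2 and (5) give
$$|\mathbb E_t\widehat d_t(x)-d_t(x)|\le C\lambda,\qquad \mathbb E_t\widehat d_t(x)^2\le CML^5(1+Q_tg_t^2).$$
They also give $\eta|\widehat d_t(x)|\le1$ when $C_1$ is large enough. With $m_t=C\eta\lambda(1+Q_tg_t^2)$, it follows that
$$\mathbb E_t\int e^{-\eta\widehat d_t}\,d\mu_t\le e^{m_t},\qquad \mathbb E_te^{\eta(\widehat d_t(x^\circ)-d_t(x^\circ))}\le e^{m_t}. \tag{10}$$
The update rule and the variational formula for relative entropy give
$$\prod_t\int e^{-\eta\widehat d_t}\,d\mu_t=\int e^{-\eta\sum_t\widehat d_t}\,d\mu_1\ge\exp\Big(-H_0-\eta\sum_t\widehat d_t(x^\circ)\Big).$$
Apply Markov's inequality to the two supermartingales from (10), each with error probability $\delta/4$. Adding the resulting bounds gives
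$$-\eta\sum_td_t(x^\circ)\le H_0+2\log(4/\delta)+2\sum_tm_t .$$
By (7) and the choice of $T$, with total probability at least $1-\delta$ we have (7)–(9) and
$$-\langle d_t(x^\circ)\rangle\le C\lambda. \tag{11}$$

**Step 3: couplings.** Fix a run on which these inequalities hold. From now on, expectations concern a fresh latent vector and auxiliary randomness. Abbreviate $\widehat Y_t=\widehat Y_{x_t}$.

For any $x\in\mathcal X$, represent the clipped value of $Y_x$ as its decreasing quantile function evaluated at a uniform variable $U$. Average that function on each block $((i-1)/N,i/N]$, and call the result $\zeta$. The oscillations on the blocks sum to at most two, so the squared $L^2$ error of averaging is at most $4/N$. Thus $\zeta$ is nonincreasing, takes values in $[-1,1]$, and satisfies
$$\|Y_x-\zeta(U)\|_2\le3\lambda. \tag{12}$$

The variable $\tau_t(U)$ has law $P_t$. For nondecreasing $\phi$ and $v=\phi(\tau_t(\alpha))$,
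$$(\phi(\widehat Y_t)-v)\mathbf 1\{U\le\alpha\}\le(\phi(\widehat Y_t)-v)_+,$$
with equality when $\widehat Y_t$ is replaced by $\tau_t(U)$. Subtracting gives
$$\mathbb E\big[(\phi(\widehat Y_t)-\phi(\tau_t(U)))\mathbf 1\{U\le\alpha\}\big]\le(Q_t-P_t)(\phi-v)_+. \tag{13}$$
The same argument for the lower tail gives
$$\mathbb E\big[(\tau_t(U)-\widehat Y_t)\mathbf 1\{U>\alpha\}\big]\le(Q_t-P_t)(\tau_t(\alpha)-y)_+. \tag{14}$$

**Step 4: the lower endpoint.** Use (12) at $x=x^\circ$. Summing over the levels $\alpha$, write
$$\zeta(U)=\zeta_0+\sum_\alpha b_\alpha\mathbf 1\{U\le\alpha\},\qquad |\zeta_0|\le1,\quad b_\alpha\ge0,\quad \sum_\alpha b_\alpha\le2 .$$
Proposition 3 and (13) with $\phi=g_t$ give
$$\begin{aligned}
\rho(P_t)-\rho(\zeta(U))&\le\mathbb E\big[g_t(\tau_t(U))(\tau_t(U)-\zeta(U))\big]\\
&\le\mathbb E\big[g_t(\widehat Y_t)(\widehat Y_t-\zeta(U))\big]+(Q_t-P_t)\Big(-yg_t+\zeta_0g_t+\sum_\alpha b_\alpha\phi_{\alpha,t}\Big).
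\end{aligned}$$
The coefficients $\zeta_0$ and $b_\alpha$ do not depend on $t$. By (8), the last term has time average at most $C\lambda$. By Cauchy–Schwarz, the preceding term is at most $-d_t(x^\circ)+5\lambda\sqrt{Q_tg_t^2}$. Equations (7), (11) and (12) now give
$$V\le R(x^\circ)+C\lambda\le R^\star+C\lambda .$$

**Step 5: the upper endpoint.** Use (12) at $x=\widehat x$, with new $U$ and $\zeta$. Proposition 3 supplies a subgradient $\gamma(U)$ at $\zeta(U)$. The function $\gamma$ is nonincreasing, is constant on the blocks, and has $\|\gamma\|_2\le1$. Since $Y_{\widehat x}=\langle Y_{x_t}\rangle$, we have $\|\zeta(U)-\langle\widehat Y_t\rangle\|_2\le5\lambda$. Therefore
$$R(\widehat x)-V\le3\lambda+\big\langle\mathbb E[\gamma(U)(\zeta(U)-\tau_t(U))]\big\rangle\le8\lambda+\big\langle\mathbb E[\gamma(U)(\widehat Y_t-\tau_t(U))]\big\rangle .$$
Let $b_\alpha\ge0$ now denote the jumps of $\gamma$. Then
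$$\gamma(U)=\gamma_0+\sum_{\alpha\le1/2}b_\alpha\mathbf 1\{U\le\alpha\}-\sum_{\alpha>1/2}b_\alpha\mathbf 1\{U>\alpha\},$$
where $\gamma_0$ is the value just to the right of $1/2$.

Monotonicity and $\|\gamma\|_2\le1$ imply $|\gamma(u)|\le\min\{u,1-u\}^{-1/2}$. Hence $|\gamma_0|\le\sqrt2$, and the jumps with $2^{-j-1}<\bar\alpha\le2^{-j}$ sum to at most $2\cdot2^{(j+1)/2}$. There are at most $\log_2N$ such groups, so
$$\sum_\alpha b_\alpha\sqrt{\bar\alpha}\le CL_0 .$$
Use (8) with $\phi=\pm y$ for the constant term. Use (13) with $\phi(y)=y$, together with (14) and (9), for the jumps. This gives
$$R(\widehat x)-V\le C\lambda+\frac{C\lambda}{L_0}\sum_\alpha b_\alpha\sqrt{\bar\alpha}\le C\lambda .$$

Choose $C_0$ so that the errors in Steps 4 and 5 are at most $1/(2r)$. Undoing the scaling proves (1). The procedure uses $2T$ observations, and $L\le C\Lambda$, $H_0\le CH$ and $1/\lambda\le Cr$. This gives the stated budget. ∎

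### A.6 Proof of Theorem 2

We apply standard change-of-measure arguments to a bounded family. Let $W$ be uniform on $[0,1]$, and let $E$ be an independent Bernoulli variable with mean $\alpha$. Set
$$\xi=E\cdot\big(W,\ W(1-W)\vartheta\big),$$
where $s=\vartheta^\top u\in[-1/2,0]$ for all $u\in S_m^b$.

The response at $(1,u)$ is $E(W+sW(1-W))\in[0,1]$, and its risk is $1/2+s/6$. Given $E=1$, it has density $((1+s)^2-4sy)^{-1/2}$ on $[0,1]$. This density lies in $[2/3,2]$ and is uniformly Lipschitz in $s$. Two response laws therefore have relative entropy at most $C\alpha(s-s')^2$. Put $\Delta=96\varepsilon\le1/4$.

Choose $j_1,\dots,j_b$ independently and uniformly from $\{1,\dots,m\}$. Let $\vartheta_{i,l}=-(\Delta/b)\mathbf 1\{l=j_i\}$. The excess risk of the output is
$$\frac{\Delta}{6b}\sum_i(1-\widehat u_{i,j_i})\le\frac\Delta6 .$$
Correctness bounds its expectation by $\varepsilon+\delta\Delta/6\le\Delta/48$. Thus $b^{-1}\sum_i\mathbb E\widehat u_{i,j_i}\ge7/8$.

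Fix $i$ and the other indices, and compare with the model whose block $i$ is zero. Each query has $\sum_lu_{i,l}^2\le1$. By the chain rule, the relative entropy from this null transcript, averaged over $j_i$, is at most $C\alpha\Delta^2n/(b^2m)$. Pinsker's and Jensen's inequalities give
$$\mathbb E\widehat u_{i,j_i}\le\frac1m+\sqrt{\frac{C\alpha\Delta^2n}{b^2m}} .$$
Since $m\ge2$, we obtain $n\ge c\,mb^2/(\alpha\Delta^2)$, which is the first claim.

For $b=1$, take $\vartheta=-\Delta e_1$. Under this model, some $j\ne1$ has $\mathbb E\sum_tu_{t,j}^2\le n/(m-1)$. Let $\vartheta'=\vartheta-2\Delta e_j$. An $\varepsilon$-optimal decision has $u_1\ge15/16$ under $\vartheta$ and $u_1\le1/16$ under $\vartheta'$. Data processing gives
$$c\log(1/\delta)\le\mathrm{kl}(1-\delta,\delta)\le\frac{C\alpha\Delta^2n}{m-1}. \qquad ∎$$

### A.7 Proof of Theorem 3

Nonzero queries may be normalized to unit length. If $Y$ is symmetric about $y_0$, then $\mathrm{CVaR}_{1/2}(Y)=y_0+\mathbb E|Y-y_0|$. In this proof $Z$ denotes a standard normal variable.

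**(a) Two laws with matching moments.** Let $m=\lfloor10^{-4}\min\{M,\varepsilon^{-2}\}\rfloor$, which is at least one for suitable $M_0$ and $c$. For $|j|\le m$, put
$$\beta_j=\binom{2m}{m+j}\Big/\binom{2m}{m}=\prod_{i=1}^{|j|}\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-j^2/(2m)} .$$
Define a symmetric signed measure by
$$\nu f=\sum_{j=-m}^m\frac{(-1)^j\beta_j}{j^2-1/4}\Big(f(j)-\frac{f(1/2)+f(-1/2)}2\Big).$$
If $f$ is an even polynomial of degree at most $2m$, then $(f(j)-f(1/2))/(j^2-1/4)$ is a polynomial of degree below $2m$. The alternating binomial sum annihilates it. By symmetry, $\nu$ therefore annihilates all polynomials of degree at most $2m+1$. For the absolute value, the alternating-series bound gives
$$\nu|\cdot|=\sum_j\frac{(-1)^j\beta_j}{|j|+1/2}\ge2-\frac43=\frac23 .$$

We have $\sum_{j\in\mathbb Z}|j^2-1/4|^{-1}=8$, and $\nu$ has mass $-4$ at zero. Its positive and negative parts thus have a common mass in $[4,8]$. Normalize these parts and scale their support by $m^{-1/2}$. Call the resulting symmetric laws $A_1$ and $A_0$, respectively. Their first $2m+1$ moments agree, and
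$$\Delta:=A_1|a|-A_0|a|\ge\frac1{12\sqrt m}>4\varepsilon,\qquad A_ie^{a^2/2}\le\frac{8+8e^{1/8}}4\le5 .$$

**The decision problem.** Put $\bar a=(A_0|a|+A_1|a|)/2\le2$. For a unit vector $v$, let
$$\xi=(a-\bar a)v+\xi_\perp,$$
where $a\sim A_i$ and $\xi_\perp$ is an independent standard Gaussian on $v^\perp$. These laws belong to $\mathcal G$ for a universal $\sigma$.

If $t=x^\top v$, Jensen's inequality gives $R(x)\ge-\bar at+|t|\,A_i|a|$, with equality at $x=tv$. Under $A_0$ we have $R(v)=-\Delta/2$, while $t\le1/2$ implies $R(x)\ge-\Delta/4$. Under $A_1$ we have $R(0)=0$, while $t>1/2$ implies $R(x)>\Delta/4$. An $\varepsilon$-optimal decision must therefore have $t>1/2$ under $A_0$ and $t\le1/2$ under $A_1$.

**The response laws.** Let $q$ be a unit query and put $\varrho=q^\top v$. Suppose first that $\varrho^2\le1/8$. After an affine transformation common to both models, the response is $\varrho'a+Z$ with $\varrho'^2=\varrho^2/(1-\varrho^2)\le2\varrho^2$. Its density relative to that of $Z$ has the Hermite expansion
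$$\sum_l\frac{\varrho'^l\,(A_ia^l)}{l!}\,\mathrm{He}_l .$$
Odd moments vanish. For even $l$, we have $0\le A_ia^l\le5\cdot2^{l/2}(l/2)!$, and hence $(A_ia^l)^2/l!\le25(l+1)\le25\cdot2^l$. By orthogonality, the total variation distance between the two response laws is at most
$$\frac12\Big(25\sum_{l\ge2m+2}(4\varrho^2)^l\Big)^{1/2}\le(8\varrho^2)^{m+1}.$$
The final bound holds trivially when $\varrho^2>1/8$.

For uniform $v$ on the sphere, $\mathbb E\varrho^{2l}\le(2l-1)!!/M^l\le(l/M)^l$. The average distance per query is thus at most $(8(m+1)/M)^{m+1}\le e^{-m}$. The queries do not depend on the responses. Consequently, for some $v$, the two transcript laws are within $ne^{-m}$ in total variation.

Under $A_0$, the rule returns a decision with $t\le1/2$ with probability at most $\delta$. By comparison with $A_1$, it returns one with $t>1/2$ with probability at most $\delta+ne^{-m}$. This proves (a).

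**(b)** A union bound over random unit vectors gives a set $\mathcal X$ of size $K\ge e^{cM}$ with $|v^\top v'|\le1/2$ for distinct members. For each unit $q$, at most one $v\in\mathcal X$ has $(q^\top v)^2>3/4$, since two such squares sum to at most $3/2$. We then call $q$ close to $v$.

Put $\omega^2=1/(4\varepsilon)$ and $P_0=\mathcal N(0,I_M)$. Let $P_v$ have density
$$\frac{1+\cos(\omega v^\top\xi)}{1+e^{-\omega^2/2}}\le2$$
relative to $P_0$. This law is symmetric and belongs to $\mathcal G$ for a universal $\sigma$. With $\varrho=q^\top v$, the density of $Y_q$ relative to a standard normal is
$$\frac{1+e^{-\omega^2(1-\varrho^2)/2}\cos(\omega\varrho y)}{1+e^{-\omega^2/2}} .$$
Unless $q$ is close to $v$, this ratio differs from one by at most $2e^{-\omega^2/8}$. In particular, every $v'\ne v$ in $\mathcal X$ has $R(v')\ge\mathbb E|Z|-2e^{-\omega^2/8}$.

Two integrations by parts and the Riemann–Lebesgue lemma give
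$$\mathbb E\big[|Z|\cos(\omega Z)\big]=-\big(\sqrt{2/\pi}+o(1)\big)\omega^{-2}\qquad(\omega\to\infty).$$
For sufficiently small $\varepsilon$, it follows that $R(v')-R(v)\ge1/(2\omega^2)=2\varepsilon$. Thus $v$ is the only $\varepsilon$-optimal decision under $P_v$.

Couple the runs under $P_v$ and $P_0$ until a query is close to $v$. This gives
$$\Pr_{P_v}(\widehat x=v)\le\Pr_{P_0}\big(\widehat x=v\text{ or some query is close to }v\big)+2ne^{-\omega^2/8}.$$
The average of the right side over $v\in\mathcal X$ is at most
$$\frac{n+1}K+2ne^{-1/(32\varepsilon)}\le n\exp(-c\min\{M,\varepsilon^{-1}\}).$$
Some $v$ satisfies this bound. Under $P_v$, the other decisions have total probability at most $\delta$, which proves (b). ∎
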